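\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,proof,thmtools,thm-restate}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\nm}{\mathrel{|\hspace{-2.4pt}{\sim}}}
\newcommand{\nnm}{\not\nm}
\newcommand{\urj}{\nm_{uRJ}}
\newcommand{\ext}[1]{\|#1\|}
\newcommand{\one}{\mathbf{1}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\SP}{\mathsf{P}_{m,s}}
\newcommand{\SU}{\mathsf{U}_{m,s}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Strong completeness for data-driven reasoning with lies}
\author{Claude}
\date{Autonomous unpublished manuscript}

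\begin{abstract}
Baldi, Corsi and Hosni proved a completeness theorem for the consequence relation of the Ulam-R\'enyi game, restricted to data under which every hypothesis has a finite degree of rejection. For a finite set of hypotheses, a fixed bound on lies, and a secret which is either fixed or undisclosed, we give finite systems of Horn rule schemata which are sound and \emph{strongly} complete. From any set of assumptions they derive exactly what follows in all positions of the game or, respectively, under all real-valued prior degrees of rejection. No finiteness of degrees is required. Two further rules, with negative premisses, yield representation theorems. With binary inputs, derivability in the system for positions is polynomial-time equivalent to solving mean-payoff games.
\end{abstract}

\maketitle

\section{Introduction and motivation}

This paper takes up a question raised by the framework of Baldi, Corsi and Hosni \cite{BCH}, in which fallible data reject hypotheses by degrees, and a conclusion follows from the data when it holds under all the least rejected hypotheses. The main theorem of \cite{BCH} shows that, for one such consequence relation, the valid sequents of a certain class have derivations. We ask which \emph{inferences between sequents} are valid, and answer with a finite list of rules.

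The next two subsections recall the setting and explain how our results go beyond that theorem. Other related work is discussed in Section \ref{sec:related}. Statements attributed to \cite{BCH} are those of its arXiv version of August 2024.

\subsection{USI games}\label{sec:usi}
Let $\mathcal H=\{H_1,\dots,H_n\}$, with $n\ge2$, be a set of propositional variables, called hypotheses, and let $T$ be the formula saying that exactly one of them holds. Write $[n]=\{1,\dots,n\}$ and, for a formula $\varphi$ over $\mathcal H$,
\[\ext{\varphi}=\{i\in[n] : T,H_i\models\varphi\}.\]
In the \emph{Ulam-R\'enyi game for Strong Inference} (USI game), Nature picks a secret $H_s$ and answers yes-no questions about it, lying at most $m\in\N$ times. The answers form a finite multiset $\Delta$ of formulas, the \emph{data}. We write $\gamma^l$ for $l$ copies of $\gamma$. Let $v_\Delta\in\N^n$ be the vector whose $i$-th coordinate counts, with multiplicity, the $\delta\in\Delta$ such that $i\notin\ext\delta$.

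The degree of rejection $r_\Delta(H_i)$ of \cite{BCH} is this count, except that it is $\infty$ when the count of $H_i$ or that of $H_s$ exceeds $m$. The sequent $\Delta\urj\psi$ holds when $\psi$ follows, modulo $T$, from every hypothesis of least finite degree. Equivalently,
\begin{equation}\label{eq:urj}
\Delta\urj\psi\quad\text{iff}\quad (v_\Delta)_s>m\ \text{ or }\ \argmin v_\Delta\subseteq\ext\psi ,
\end{equation}
where $\argmin v$ is the set of indices at which $v$ is least.

We take each single datum to be consistent with $T$. Nothing of interest is lost, since an inconsistent datum entails everything in \cite{BCH}. To spare side conditions, we agree that when a rule instance displays an inconsistent datum, this is \emph{shorthand for the two data} $H_1,\neg H_1$. The shorthand does not affect $v_\Delta$.

\subsection{Forms of completeness}
Theorem 1 of \cite{BCH} states that if $\Delta\urj\psi$ and $r_\Delta(H)$ is finite for every $H\in\mathcal H$, then the sequent is derivable by a certain list of rules. The list contains reflexivity (REF), i.e.\ $\gamma\nm\gamma$ for every datum $\gamma$, five rules which reappear in Table \ref{tab:P} below, and
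\[\infer[\text{(CUT)}]{\Delta\nm\psi}{\Delta,\gamma\nm\psi&\Delta\nm\gamma}\qquad
\infer[\text{(RMO)}]{\Delta,\gamma\nm\psi}{\Delta\nm\psi&\Delta\nnm\neg\gamma}\]
\[\infer[\text{(UMO).}]{\Delta,\gamma\nm\psi}{\Delta\nm\psi&\{\Delta\setminus\{\delta\}\nm\psi\}_{\delta\in\Delta}}\]
The theorem ceases to apply as soon as the game eliminates a hypothesis, and the negative premisses of (RMO) must be supplied by the semantics. Moreover, as we shall see, (UMO) is not sound.

For ordinary non-monotonic consequence two stronger kinds of result are known, both due to Lehmann and Magidor \cite{LM}. The first is \emph{strong completeness}: System P of \cite{KLM} derives a conditional from a set of assumptions exactly when it holds in every ranked model of the assumptions. The second is \emph{representation}: a relation is rational exactly when it is defined by a single ranked model.

We prove results of both kinds for reasoning with lies. The models are the positions of the game and, more generally, arbitrary non-negative prior degrees of rejection. Our main result, Theorem \ref{thm:strong}, gives strong completeness for both classes by Horn rules, that is, rules without negative premisses. The theorem of \cite{BCH} corresponds to one particular set of assumptions, the instances of (REF). For this set we obtain an equivalence between validity and derivability which covers all data (Corollary \ref{cor:weak}). Theorem \ref{thm:rep} gives representation. For finite languages, the two results of \cite{LM} are the case with no lies and an undisclosed secret.

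\subsection{Plan of the paper}
Section \ref{sec:prior} introduces priors and examines (UMO). Section \ref{sec:systems} presents the rules and the completeness and representation theorems. Section \ref{sec:complexity} deals with the complexity of derivability, and Section \ref{sec:conclusion} concludes. The longer proofs are collected in the Appendix.

\section{uRJ-consequence with a prior}\label{sec:prior}

Scientists seldom start from scratch: when new data arrive, the hypotheses have already been rejected to various degrees. Nor do they know the secret, although \eqref{eq:urj} mentions it. The next definition accommodates both points.

Fix $m\in\N$ and $s\in[n]\cup\{*\}$, where $s=*$ means that the secret is \emph{undisclosed}. The symbol $*$ belongs to no subset of $[n]$, and conditions on the $s$-th coordinate of a vector are to be omitted when $s=*$.

\begin{definition}\label{def:prior}
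A vector $\rho\in\mathbb R_{\ge0}^n$ is \emph{legal} if $s\in[n]$ and $\rho_s<m+1$, or if $s=*$ and $\min\rho<m+1$. A \emph{prior} is any $\kappa\in\mathbb R_{\ge0}^n$. For $v\in\N^n$ let
\[C_\kappa(v)=\begin{cases}\argmin(\kappa+v)&\text{if $\kappa+v$ is legal,}\\ \emptyset&\text{otherwise.}\end{cases}\]
We write $\Delta\nm_\kappa\psi$, and say that $\kappa$ \emph{satisfies} the sequent $\Delta\nm\psi$, if $C_\kappa(v_\Delta)\subseteq\ext\psi$. A \emph{position} is a prior in $\N^n$.
\end{definition}

For $s\in[n]$ the relation $\nm_0$ is $\urj$. For $s=*$ it consists of the sequents which hold whatever the secret is. The positions are the vectors $v_\Sigma$, where $\Sigma$ is a multiset of earlier answers, and
\[\Delta\nm_{v_\Sigma}\psi\quad\text{iff}\quad\Sigma,\Delta\nm_0\psi .\]
So an inference between sequents is valid in all positions exactly when it is valid for $\nm_0$ with an arbitrary common context $\Sigma$ added to its premisses and conclusion. This is how rules such as (CUT) are meant to be read.

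\subsection{(UMO) is not valid for uRJ-consequence}
A sound system cannot be obtained by adding rules to those of \cite{BCH}.

\begin{proposition}\label{prop:unsound}
\emph{(UMO)} can fail for $\urj$ even when all the degrees involved are finite. \emph{(CUT)} can fail when infinite degrees are involved.
\end{proposition}
\begin{proof}
Let $n=3$, $m\ge2$ and $\psi=H_1\lor H_2$. Then $H_1\urj\psi$ and $H_2\urj\psi$. Also $H_1,H_2\urj\psi$, as the degrees are $(1,1,2)$. By (UMO) we would get $H_1,H_2,H_3\urj\psi$. But now the degrees are $(2,2,2)$, so $H_3$ is least rejected.

For (CUT), let $m=s=1$. Then $H_2,H_2\urj H_1$ by the first clause of \eqref{eq:urj}, and $H_2\urj H_2$, but $H_2\not\urj H_1$.
\end{proof}

The theorem of \cite{BCH} can nonetheless be repaired, with fewer rules and a weaker hypothesis. We add only the trivial axiom $\emptyset\nm T$, which is needed to derive any sequent with no data.

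\begin{restatable}{proposition}{Repair}\label{prop:repair}
Let $s\in[n]$. The instances of \emph{(UMO)} in which $\Delta$ consists of negated hypotheses are valid for $\urj$. If $\Delta\urj\psi$ and $r_\Delta(H_s)$ is finite, then the sequent is derivable from \emph{(REF)} and $\emptyset\nm T$ by these instances together with the rules \emph{(RWE)}, \emph{(LLE)}, $\mathrm{(AND)}_l$, $\mathrm{(AND)}_l^{con}$ and \emph{(CMO)} of Table \ref{tab:P}.
\end{restatable}

The proof is given in the Appendix. For strong completeness we use different rules.

\section{The systems P and U for games with lies}\label{sec:systems}

\subsection{Valid rules of inference}
System $\SP$ is displayed in Table \ref{tab:P}. The rules (RWE), (LLE), (AND), $\text{(AND)}_l$, $\text{(AND)}_l^{con}$ and (CMO) are taken from \cite{BCH}. The axiom $(\text{REF}_m)$ says that an answer given $m+1$ times is to be accepted. Supportive monotonicity (SMO) says that a conclusion survives any datum which entails it. Conditionalisation (CON) is a multiset form of a derived rule of \cite{KLM}. Deletion (DEL) removes a true datum whose negation is concluded in spite of it.

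\begin{table}[ht]
\centering
\begin{tabular}{cc}
\infer[(\text{REF}_m)]{\Delta,\gamma^{m+1}\nm\gamma}{} &
\infer[\text{(RWE)}]{\Delta\nm\psi}{\Delta\nm\varphi&T,\varphi\models\psi}\\[1.3em]
\infer[\text{(LLE)}]{\Delta,\delta\nm\psi}{\Delta,\gamma\nm\psi&T\models\gamma\leftrightarrow\delta} &
\infer[\text{(AND)}]{\Delta\nm\varphi\land\psi}{\Delta\nm\varphi&\Delta\nm\psi}\\[1.3em]
\infer[\text{(AND)}_l]{\Delta,\gamma\land\delta\nm\psi}{\Delta,\gamma,\delta\nm\psi&T\models\gamma\lor\delta} &
\infer[\text{(AND)}_l^{con}]{\Delta,\gamma,\delta\nm\psi}{\Delta,\gamma\land\delta\nm\psi&T\models\gamma\lor\delta}\\[1.3em]
\infer[\text{(CMO)}]{\Delta,\gamma\nm\psi}{\Delta\nm\psi&\Delta\nm\gamma} &
\infer[\text{(SMO)}]{\Delta,\gamma\nm\psi}{\Delta\nm\psi&T,\gamma\models\psi}\\[1.3em]
\infer[\text{(CON)}]{\Delta\nm\gamma\to\psi}{\Delta,\gamma\nm\psi} &
\infer[\text{(DEL)}]{\Delta\nm\psi}{\Delta,\gamma\nm\psi&\Delta,\gamma\nm\neg\gamma}\\[1em]
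\end{tabular}
\caption{System $\SP$. (CON) requires $s=*$ or $s\in\ext\gamma$, and (DEL) requires $s\in\ext\gamma$.}
\label{tab:P}
\end{table}

System $\SU$ adds to $\SP$ the two rules in the first row of Table \ref{tab:U}. The first is a Horn substitute for (RMO): in a position, as long as the degrees remain legal, $\Delta\nnm\neg\gamma$ is equivalent to the positive statement $\Delta,\gamma\nm\gamma$. The \emph{rational rules} in the second row belong to neither system, and are used only for representation.

\begin{table}[ht]
\centering
\begin{tabular}{cc}
\infer[(\text{CMO}^+)]{\Delta,\gamma\nm\psi}{\Delta\nm\psi&\Delta,\gamma\nm\gamma} &
\infer[(\text{DEL}^+)]{\Delta\nm\psi}{\Delta,\gamma\nm\psi&\Delta\nm\neg\gamma}\\[1.3em]
\infer[(\text{RMO}^+)]{\Delta,\gamma\nm\psi\land\gamma}{\Delta\nm\psi&\Delta\nnm\neg\gamma} &
\infer[\text{(RDE)}]{\Delta\nm\psi\land\neg\gamma}{\Delta,\gamma\nm\psi&\Delta,\gamma\nnm\gamma}\\[1em]
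\end{tabular}
\caption{The additional rules of $\SU$, and the rational rules. $(\text{DEL}^+)$ requires $s\in\ext\gamma$.}
\label{tab:U}
\end{table}

Some dependence of the rules on $m$ and $s$ is unavoidable, since $H_1^{m+1}\urj\neg T$ holds exactly when $s\ne1$. For $s=*$ the rules (DEL) and $(\text{DEL}^+)$ have no instances, and no rule refers to a secret.

We now translate the rules into conditions on a map $C$ from $\N^n$ to subsets of $[n]$. For $X\subseteq[n]$ let $\overline X$ be its complement and $\one_X$ its indicator vector. Put $\one=\one_{[n]}$ and $e_i=\one_{\{i\}}$. The conditions in Table \ref{tab:C} are to hold for all $v\in\N^n$ and $X\subseteq[n]$.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
$(\text{REF}_m)$&(C1)& $v_k\le m$ for all $k\in M$\\
(CMO)&(C2)& if $M\cap X=\emptyset$ then $M'\subseteq M$\\
(SMO)&(C3)& $M'\cap X\subseteq M$\\
(CON)&(C4)& if $s\notin X$ then $M\setminus X\subseteq M'$\\
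(DEL)&(C5)& if $s\in\overline X$ and $M'\subseteq X$ then $M\subseteq M'$\\[.4em]
$(\text{CMO}^+)$&(C2$^+$)& if $M'\cap X=\emptyset$ then $M'\subseteq M$\\
$(\text{DEL}^+)$&(C5$^+$)& if $s\in\overline X$ and $M\subseteq X$ then $M\subseteq M'$\\[.4em]
$(\text{RMO}^+)$&(C6)& if $M\not\subseteq X$ then $M'\subseteq M\setminus X$\\
(RDE)&(C7)& if $M'\cap X\ne\emptyset$ then $M\subseteq M'\cap X$\\[.6em]
\end{tabular}
\caption{Rules and conditions, where $M=C(v)$ and $M'=C(v+\one_X)$.}
\label{tab:C}
\end{table}

\begin{lemma}\label{lem:nf}
A relation $\nm$ is closed under $\SP$ if and only if there is a map $C$ satisfying \emph{(C1)--(C5)} such that
\begin{equation}\label{eq:C}
\Delta\nm\psi\quad\text{iff}\quad C(v_\Delta)\subseteq\ext\psi .
\end{equation}
In that case $\nm$ is closed under a rule of Table \ref{tab:U} if and only if $C$ satisfies the corresponding condition.
\end{lemma}
\begin{proof}
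Suppose $\nm$ is closed under $\SP$. We use the normal form of \cite{BCH}. If $\ext\tau=[n]$, then (CON) and (RWE) allow us to delete $\tau$ from the data. Hence $(\text{REF}_m)$ gives $\Delta\nm\tau$ for every $\Delta$, and then (CMO) allows us to insert $\tau$. Any other datum $\delta$ is equivalent modulo $T$ to $\bigwedge_{i\notin\ext\delta}\neg H_i$. Since the hypotheses are mutually exclusive, (LLE), $\text{(AND)}_l$ and $\text{(AND)}_l^{con}$ make $\delta$ interchangeable with the multiset of these conjuncts. So the set of consequences of $\Delta$ depends only on $v_\Delta$. It is non-empty and closed under (AND) and (RWE), so \eqref{eq:C} holds with $C(v_\Delta)=\bigcap\{\ext\psi:\Delta\nm\psi\}$. Every $v\in\N^n$ is of the form $v_\Delta$.

Next, any relation of the form \eqref{eq:C} satisfies (RWE) and (AND). It also satisfies (LLE), $\text{(AND)}_l$ and $\text{(AND)}_l^{con}$, which leave the vector of the data unchanged. For the other rules put $X=\overline{\ext\gamma}$, so that $v_{\Delta,\gamma}=v_\Delta+\one_X$. The axiom $(\text{REF}_m)$ follows from (C1), and gives (C1) for $\gamma=\neg H_k$. Each remaining rule holds for all $\psi$ if and only if it holds when $\ext\psi$ is the least set allowed by its premisses. This set is $M\cup\overline X$ for (SMO), and $M$ or $M'$ otherwise. Substituting it yields Table \ref{tab:C}.
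\end{proof}

\begin{restatable}{proposition}{Sound}\label{prop:sound}
For every prior $\kappa$, the relation $\nm_\kappa$ is closed under $\SP$ and the rational rules. If $\kappa$ is a position, it is also closed under $\SU$.
\end{restatable}

The proof is given in the Appendix. The two systems do differ. For $n=2$ and $m\ge1$, the prior $(0,\frac12)$ satisfies $\emptyset\nm H_1$ and $H_2\nm H_2$ but not $H_2\nm H_1$, against $(\text{CMO}^+)$.

\subsection{A strong completeness result}
The following lemma lets us transport the information $k\in C(u)$ from one vector to others.

\begin{lemma}\label{lem:comp}
Let $C$ satisfy \emph{(C3)} and \emph{(C4)}. Let $u,w\in\N^n$, $k\in C(u)$ and $c=u_k-w_k$, and suppose that
\[c\ge0,\qquad u_i-w_i\le c\ \text{ for all } i,\qquad w_s\le u_s .\]
Then $k\in C(w)$. If $C$ also satisfies \emph{(C6)} and \emph{(C7)}, then
\[C(w)\subseteq\{l\in C(u):u_l-w_l=c\}.\]
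\end{lemma}
\begin{proof}
For $1\le t\le c$ let $X_t=\{i:u_i-w_i\ge t\}$, which contains $k$. Subtracting the vectors $\one_{X_t}$ one at a time takes $u$ to the coordinatewise minimum of $u$ and $w$. By (C3), $k$ stays in the value of $C$ at each step. From there we reach $w$ by adding vectors $e_i$ with $w_i>u_i$. Such an $i$ is neither $k$ nor $s$, so by (C4) $k$ again stays in the value of $C$.

Since $k$ is present throughout, (C7) applies to each subtraction and (C6) to each addition. Hence under these conditions any $l\in C(w)$ lies in $C(u)$ and in every $X_t$, and has $w_l\le u_l$. This forces $u_l-w_l=c$.
\end{proof}

We can now state the main result.

\begin{restatable}{theorem}{Strong}\label{thm:strong}
Let $n\ge2$, $m\in\N$ and $s\in[n]\cup\{*\}$. Let $K$ be any set of sequents and $\sigma$ a sequent.
\begin{enumerate}
\item $\sigma$ is derivable from $K$ in $\SP$ if and only if every prior satisfying $K$ satisfies $\sigma$.
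\item $\sigma$ is derivable from $K$ in $\SU$ if and only if every position satisfying $K$ satisfies $\sigma$.
\end{enumerate}
\end{restatable}

The full proof is in the Appendix, and its idea is as follows. If $\sigma$ is not derivable, some hypothesis $H_j$ which falsifies its conclusion is not provably excluded by its data. We make the data as unfavourable to $H_j$ as we can while this remains so. At the resulting vector $u$ the rules force the relevant hypotheses to be tied, exactly in case (2) and to within one unit in case (1). The countermodel is therefore essentially $m\one-u$, and Lemma \ref{lem:comp} shows that it satisfies $K$.

\begin{example}
Let $n=m=2$ and $s=*$. Let $K=\{H_2\nm H_1\}$ and let $\sigma$ be $H_2,H_2\nm H_1$. In $\SU$ the construction gives $u=(2,0)$ and the position $(0,2)$. In $\SP$ it gives $u=(3,1)$ and the prior $(0,\frac32)$. Both satisfy $K$ and refute $\sigma$.
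\end{example}

\begin{example}
The rule (UMO) was meant to express that a large enough lead withstands any single datum. A valid rule to this effect infers $\Delta,\psi,\gamma\nm\psi$ from $\Delta\nm\psi$. Indeed $\psi$ increases by one the lead over its counterexamples, and $\gamma$ reduces it by at most one. By Theorem \ref{thm:strong} this rule is derivable in $\SP$.
\end{example}

Taking $K$ to be (REF) we obtain the unrestricted, two-way form of the theorem of \cite{BCH}.

\begin{corollary}\label{cor:weak}
For all $\Delta$ and $\psi$, we have $\Delta\nm_0\psi$ if and only if the sequent is derivable from \emph{(REF)} in $\SP$, or equivalently in $\SU$. For $s\in[n]$ this axiomatises the whole of $\urj$.
\end{corollary}
\begin{proof}
The position $0$ satisfies (REF), so derivable sequents hold for $\nm_0$. For the converse it suffices, by Theorem \ref{thm:strong}(1), to show that $C_\kappa(v)\subseteq C_0(v)$ whenever $\kappa$ satisfies (REF).

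Let $k\in C_\kappa(v)$. Then $\kappa+v$ is legal, and so is $v$. Suppose $v_k>\min v$ and let $X=\{i:v_i\ge v_k\}$. Then $X\ne[n]$ and $\one_X\le v$, so $\kappa+\one_X$ is legal. By (REF) its minimum is attained only outside $X$. Hence $\kappa_l<\kappa_k+1$ for some $l\notin X$. As $v_l\le v_k-1$, we get $\kappa_l+v_l<\kappa_k+v_k$, a contradiction.
\end{proof}

\subsection{A representation result}
By Theorem \ref{thm:strong}, the relations closed under $\SP$ are the intersections of relations $\nm_\kappa$. The rational rules single out those which come from one prior.

\begin{restatable}{theorem}{Represent}\label{thm:rep}
Let $n\ge2$, $m\in\N$ and $s\in[n]\cup\{*\}$.
\begin{enumerate}
\item A relation is closed under $\SP$ and the rational rules if and only if it is $\nm_\kappa$ for some prior $\kappa$.
\item A relation is closed under $\SU$ and the rational rules if and only if it is $\nm_\kappa$ for some position $\kappa$.
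\end{enumerate}
\end{restatable}

The proof is given in the Appendix. As a consequence, $\urj$ itself can be characterised by its rules.

\begin{corollary}
Let $m\ge1$. Then $\nm_0$ is the only relation which is closed under $\SU$, the rational rules and \emph{(REF)}, and has $H_1^m,(\neg H_1)^m\nnm\neg T$.
\end{corollary}
\begin{proof}
Clearly $\nm_0$ has these properties. Any relation having them is $\nm_\kappa$ for a position $\kappa$ such that $\kappa+m\one$ is legal. So $\min\kappa=0$, and $\kappa+v_{\{H_i\}}$ is legal for every $i$. Now $H_i\nm_\kappa H_i$ gives $\kappa_i<\kappa_k+1$ for all $k\ne i$. Hence $\kappa=0$.
\end{proof}

\begin{remark}
Let $m=0$ and $s=*$. Then $\Delta\nm_\kappa\psi$ says that $\psi$ holds under the $\kappa$-least hypotheses among those which satisfy $\bigwedge\Delta$ and have $\kappa_i<1$. This is the ranked semantics of \cite{LM}. If commas are read as conjunctions, a preferential relation (with classical logic taken modulo $T$) satisfies $\mathsf P_{0,*}$, and a rational one also satisfies $(\text{RMO}^+)$ and, vacuously, (RDE). So Theorems \ref{thm:strong}(1) and \ref{thm:rep}(1) specialise to the two theorems of Lehmann and Magidor for finite languages.
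\end{remark}

\section{The complexity of derivability}\label{sec:complexity}

Consider the following \emph{derivability problem}. Given the list $\mathcal H$, the parameters $m$ and $s$, a finite set $K$ of sequents and a sequent $\sigma$, decide whether $\sigma$ is derivable from $K$ in $\SU$. The number $m$ and the multiplicities of data are written in binary.

We use one known result. A \emph{min-atom system} is a finite set of inequalities $x\ge\min(y,z)+d$, where $x,y,z$ are variables and $d$ is an integer written in binary. Deciding whether such a system has an integer solution is, up to a change of sign, the max-atom problem of \cite{BNR}. It is polynomial-time equivalent to deciding the winner of a mean-payoff game with binary weights \cite{MSS}; see also \cite{AGG,AM}.

\begin{restatable}{theorem}{Complex}\label{thm:mpg}
The derivability problem can be solved in time polynomial in $m$ and the length of the input. It is equivalent, under polynomial-time Turing reductions, to deciding the winner of a mean-payoff game. Both claims hold separately for $s=*$ and for $s\in[n]$.
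\end{restatable}

The proof is given in the Appendix. Upper bounds for mean-payoff games thus carry over to derivability, including the quasipolynomial bound announced in \cite{OAI}, on which none of our proofs depends.

\section{Conclusion and further work}\label{sec:conclusion}

For finitely many hypotheses and fixed $m$ and $s$, we have axiomatised the inferences between sequents which are valid in USI games, and characterised the consequence relations to which these games give rise. Table \ref{tab:summary} collects the results.

\begin{table}[ht]
\centering
\begin{tabular}{l|cc}
&sets of models&a single model\\ \hline
real-valued priors&$\SP$&$\SP$ and rational rules\\
positions&$\SU$&$\SU$ and rational rules\\[.6em]
\end{tabular}
\caption{The rules which characterise each kind of relation.}
\label{tab:summary}
\end{table}

\subsection{Related and future work}\label{sec:related}
The closest work is \cite{BCH}, to which we owe the relation $\urj$, six of the rules in Table \ref{tab:P} and the normal form. The shape of Theorems \ref{thm:strong} and \ref{thm:rep} comes from \cite{KLM,LM}, and so does the idea of building a ranking by repeatedly removing its best elements. The logical study of games with lies goes back to Mundici \cite{Mundici}, whose logic is many-valued and monotonic.

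The semantics has appeared in other guises. A position is essentially a ranking function in the sense of Spohn \cite{Spohn}, and adding a datum shifts the ranks of its countermodels. Hild and Spohn \cite{HS} recover ranking functions from iterated contractions. Gradual changes of plausibility are studied as improvement operators in \cite{KP}, in commutative form in \cite{SK}, and with respect to truth-tracking in \cite{SEK}. With no prior and no bound on lies, taking $\argmin v_\Delta$ is approval voting, which was characterised by Fishburn \cite{Fishburn} and Al\'os-Ferrer \cite{AF}. Gilboa and Schmeidler \cite{GS} characterise additive rankings of hypotheses by data. These last three characterisations rest on an axiom for combining two bodies of data, which can fail in the presence of a prior. We know of no strongly complete Horn calculus for the present semantics in these literatures.

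The iteration in the proof of Theorem \ref{thm:mpg} is the familiar one for energy games \cite{Brim}, and it also suggested the extremal choice in the proof of Theorem \ref{thm:strong}. Theorem \ref{thm:mpg} is a logical counterpart of the result of \cite{AGK} that implication between tropical linear inequalities is equivalent to mean-payoff games.

We have not treated the likelihood and p-value relations of \cite{BCH}, where the weight of each datum varies from model to model. Nor do we know whether finitely many Horn schemata suffice when the secret $s\in[n]$ is allowed to vary with the model. Both questions seem worth pursuing.

\section*{Appendix}

\Repair*
\begin{proof}
Let $N(v)$ be the multiset with $v_i$ copies of $\neg H_i$ for each $i$. Consider an instance of (UMO) with $\Delta=N(v)$ and true premisses. If $v$ is not legal the conclusion is trivial. Otherwise let $j\notin\ext\psi$. The first premiss gives $v_j>\min v$, so $\neg H_j\in\Delta$. The premiss for $\delta=\neg H_j$ then gives $v_j-1>v_i$ for some $i\ne j$. So $j$ is not minimal after adding any single datum, and the conclusion holds.

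We next derive $N(v)\nm\psi$ whenever $v_s\le m$ and $\argmin v\subseteq\ext\psi$, by induction on $\sum_iv_i$. If $v=0$, use $\emptyset\nm T$ and (RWE).

If $v\neq0$ and $\min v=0$, let $X=\{i:v_i>0\}$ and $\gamma=\bigwedge_{i\in X}\neg H_i$, so that $\ext\gamma=\argmin v$. By (REF) and $\text{(AND)}_l^{con}$ we get $N(\one_X)\nm\gamma$. As $\gamma$ entails $\neg H_i$ for $i\in X$, (RWE) and (CMO) add the missing copies, and (RWE) gives $\psi$.

If $\min v\ge1$, take $i\in\argmin v$ and $v'=v-e_i$. Every $j\notin\ext\psi$ has $v'_j\ge v'_i+2$, so it is minimal neither in $v'$ nor in any $v'-e_k$. By induction all the premisses of (UMO) for $N(v')$ are derivable, and (UMO) adds $\neg H_i$.

Finally we pass from $N(v_\Delta)$ to $\Delta$. The rules $\text{(AND)}_l$ and (LLE) reassemble the data not entailed by $T$, and (RWE) and (CMO) insert the others.
\end{proof}

\Sound*
\begin{proof}
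By Lemma \ref{lem:nf} it suffices to check Table \ref{tab:C} for $C_\kappa$. Let $\rho=\kappa+v$ and $\rho'=\rho+\one_X$. If $k\in M$ then $v_k\le\rho_k=\min\rho<m+1$, which gives (C1).

Suppose $\rho'$ is not legal. Then $M'=\emptyset$, so only (C4), (C5) and (C5$^+$) need attention. If $s\in\overline X$, then $\rho$ is not legal either, and $M=\emptyset$. If $s=*$, an element of $M\setminus X$ would make $\rho'$ legal, so (C4) holds. In all other cases these three conditions are vacuous.

Suppose $\rho'$ is legal, so that $\rho$ is legal too. Let $A$ and $B$ be the sets of minimisers of $\rho$ on $X$ and on $\overline X$ respectively. Let $d=\min_{\overline X}\rho-\min_X\rho$, with $\min\emptyset=\infty$. Then
\[\begin{array}{c|ccccc}
&d<0&d=0&0<d<1&d=1&d>1\\ \hline
M&B&A\cup B&A&A&A\\
M'&B&B&B&A\cup B&A
\end{array}\]
where each of $A\subseteq X$ and $B\subseteq\overline X$ is non-empty in the columns in which it occurs. Conditions (C2)--(C7) hold in every column. Conditions (C2$^+$) and (C5$^+$) hold in every column but the middle one, which cannot arise for a position.
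\end{proof}

\Strong*
\begin{proof}
Soundness is Proposition \ref{prop:sound}. For completeness, let $C$ be the map which Lemma \ref{lem:nf} associates with the set of sequents derivable from $K$. We prove the following.

\medskip\noindent\emph{Claim. Let $C$ satisfy \emph{(C1)--(C5)} and let $j\in C(v)$. Then there is a prior $\kappa$ with $j\in C_\kappa(v)$ and $C_\kappa(w)\subseteq C(w)$ for all $w$. If $C$ also satisfies \emph{(C2$^+$)} and \emph{(C5$^+$)}, then $\kappa$ can be taken to be a position.}
\medskip

This suffices. If $\Delta\nm\psi$ is not derivable, apply the Claim to $v=v_\Delta$ and some $j\in C(v)\setminus\ext\psi$. The resulting $\kappa$ refutes $\Delta\nm\psi$ and satisfies every derivable sequent, in particular those in $K$.

\medskip\noindent\emph{Step 1: an extremal vector.}
Let $U$ be the set of $u\in\N^n$ such that $j\in C(u)$ and
\begin{equation}\label{eq:U}
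u_s=v_s,\qquad u_i-v_i\le u_j-v_j\ \text{ for all } i .
\end{equation}
Then $v\in U$, and $u_j\le m$ for all $u\in U$ by (C1). Choose $u\in U$ with $u_j$ as large as possible and, subject to this, with $\sum_iu_i$ as small as possible. Note that $u_j\ge v_j$.

Let $\supp u=\{i:u_i>0\}$. Call a non-empty set $X\subseteq[n]\setminus\{j\}$ \emph{admissible} if $s\in X$ or $X\subseteq\supp u$. For such $X$ define $u^X\in\N^n$ by
\[u^X=\begin{cases}u+\one_{\overline X}&\text{if } s\in X,\\ u-\one_X&\text{otherwise.}\end{cases}\]
In both cases $u^X$ has the same $s$-th coordinate as $u$ and differs from $u-\one_X$ by a constant vector. As $j\notin X$, it satisfies \eqref{eq:U}. In the first case its $j$-th coordinate is larger than that of $u$. In the second, that coordinate is the same and the sum is smaller. By the choice of $u$ we have $j\notin C(u^X)$, so
\begin{equation}\label{eq:ext}
C(u)\not\subseteq C(u^X)\quad\text{for every admissible } X .
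\end{equation}

\medskip\noindent\emph{Step 2: positions.}
Assume (C2$^+$) and (C5$^+$). Then $C(u)$ meets every admissible $X$. For otherwise we get $C(u)\subseteq C(u^X)$, against \eqref{eq:ext}: if $s\notin X$, apply (C2$^+$) to $u^X$ and $X$, and if $s\in X$, apply (C5$^+$) to $u$ and $\overline X$. Taking singletons and recalling that $j\in C(u)$, we see that $C(u)$ includes $\supp u$, and contains $s$ when $s\ne*$. Put
\[\kappa_i=\begin{cases}m-u_i&\text{if } i\in C(u),\\ m+1&\text{otherwise.}\end{cases}\]
By (C1) this is a position. By \eqref{eq:U}, for all $i$,
\[\kappa_i+v_i\ge m-(u_i-v_i)\ge m-(u_j-v_j)=\kappa_j+v_j .\]
Also $\kappa_j+v_j\le m$ and $\kappa_s+v_s=m$, so $\kappa+v$ is legal. Hence $j\in C_\kappa(v)$.

Let $k\in C_\kappa(w)$. Then $\kappa_k+w_k\le m$, so $k\in C(u)$ and $c=u_k-w_k\ge0$. Legality gives $w_s\le u_s$. For $i\in C(u)$ the minimality of $k$ gives $u_i-w_i\le c$. For $i\notin C(u)$ the same holds because $u_i=0$. By Lemma \ref{lem:comp}, $k\in C(w)$.

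\medskip\noindent\emph{Step 3: construction of a real-valued prior.}
Now assume only (C1)--(C5). Then $C(u^X)$ meets $X$ for every admissible $X$. For otherwise we again get $C(u)\subseteq C(u^X)$: if $s\notin X$, apply (C2) to $u^X$ and $X$, and if $s\in X$, apply (C5) to $u$ and $\overline X$.

We enumerate $[n]$ as $k_0,\dots,k_{n-1}$. Let $k_0=j$ and $z^0=u$. For $t\ge1$ let $R_t=[n]\setminus\{k_0,\dots,k_{t-1}\}$ and
\[X_t=\begin{cases}R_t&\text{if } s\in R_t,\\ R_t\cap\supp u&\text{otherwise.}\end{cases}\]
If $X_t\ne\emptyset$, it is admissible. We then let $z^t=u^{X_t}$ and choose $k_t\in C(z^t)\cap X_t$. If $X_t=\emptyset$, we call the stage $t$ \emph{idle} and choose any $k_t\in R_t$. In that case $u_{k_t}=0$.

Define $p$ by $k_p=s$, or let $p=0$ if $s=*$. For $t\ge1$ we have $s\in R_t$ exactly when $t\le p$, so no stage $t\le p$ is idle. At every stage which is not idle,
\begin{equation}\label{eq:z}
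k_t\in C(z^t),\qquad z^t_s=u_s,\qquad
z^t_{k_t}=\begin{cases}u_{k_t}&\text{if } t\le p,\\ u_{k_t}-1&\text{if } t>p.\end{cases}
\end{equation}
Define
\[\varepsilon_{k_t}=\frac{t-p-1}{n},\qquad \kappa_i=m+1-u_i+\varepsilon_i .\]
The numbers $\varepsilon_{k_t}$ increase strictly with $t$, and any two differ by less than $1$. They lie in $[-1,0)$ for $t\le p$ and in $[0,1)$ for $t>p$. By \eqref{eq:z} and (C1), $u_{k_t}\le m$ for $t\le p$ and $u_{k_t}\le m+1$ for $t>p$. So $\kappa\ge0$.

The index $j$ maximises $u-v$ and minimises $\varepsilon$, so it minimises $\kappa+v$. Moreover $\kappa_j+v_j\le m+1+\varepsilon_j<m+1$ and $\kappa_s+v_s=m+1+\varepsilon_s<m+1$. Hence $j\in C_\kappa(v)$.

\medskip\noindent\emph{Step 4: the inclusion $C_\kappa(w)\subseteq C(w)$.}
Let $k=k_t\in C_\kappa(w)$. From $\kappa_k+w_k<m+1$ we get $u_k-w_k>\varepsilon_k$. So the integer $u_k-w_k$ is at least $0$ if $t\le p$, and at least $1$ if $t>p$. In particular $t$ is not idle, and $c=z^t_k-w_k\ge0$ by \eqref{eq:z}. In the same way legality gives $w_s\le u_s=z^t_s$.

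The minimality of $k$ means that $u_i-w_i\le u_k-w_k+\varepsilon_i-\varepsilon_k$ for all $i$. By integrality, for $i=k_q$,
\begin{equation}\label{eq:order}
u_i-w_i\le\begin{cases}u_k-w_k-1&\text{if } q<t,\\ u_k-w_k&\text{if } q\ge t.\end{cases}
\end{equation}
We check that $z^t_i-w_i\le c$ for all $i$. For $t=0$ this is \eqref{eq:order}. For $t\ge1$, recall that $z^t$ differs from $u-\one_{X_t}$ by a constant vector and that $k\in X_t$. So the first line of \eqref{eq:order} settles the case $i\notin R_t$, and the second settles the case $i\in X_t$. If $i\in R_t\setminus X_t$, then $s\notin R_t$ and $z^t_i=u_i=0$, so $z^t_i-w_i\le0\le c$.

Lemma \ref{lem:comp}, applied to $z^t$ and $w$, now gives $k\in C(w)$. This proves the Claim.
\end{proof}

\Represent*
\begin{proof}
The ``if'' directions are Proposition \ref{prop:sound}. Conversely, let $C$ satisfy (C1)--(C7). If $C$ is constantly empty, take $\kappa=(m+1)\one$. Otherwise define
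\[a_k=\max\{w_k:w\in\N^n,\ k\in C(w)\},\]
with $a_k=-1$ if there is no such $w$. By (C1), $a_k\le m$. The set $A_0=\{k:a_k\ge0\}$ is non-empty. We first show that
\begin{equation}\label{eq:legal}
C(w)\ne\emptyset\quad\text{iff}\quad
\begin{cases}w_s\le a_s&\text{when } s\in[n],\\ w_k\le a_k\text{ for some } k&\text{when } s=*.\end{cases}
\end{equation}
By the Claim in the previous proof, $C$ is the pointwise union of a family of maps $C_\lambda$. If $w_k\le a_k$, some $\lambda$ in the family has $\lambda_k+w_k\le\lambda_k+a_k<m+1$. Then $\lambda+w$ is legal provided $k=s$ or $s=*$, and so $C(w)\neq\emptyset$. The converse is immediate for $s=*$. For $s\in[n]$, suppose $C_\lambda(w)\ne\emptyset$, and add $m+1$ to all the coordinates of $w$ other than the $s$-th. The value of $C_\lambda$ becomes $\{s\}$, so $w_s\le a_s$. This proves \eqref{eq:legal}, and shows that $s\in A_0$ when $s\in[n]$.

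As long as $A_t\ne\emptyset$, put
\[z^t=a+\one_{\overline{A_t}}\in\N^n,\qquad L_t=C(z^t),\qquad A_{t+1}=A_t\setminus L_t .\]
By the definition of $a$ we have $L_t\subseteq A_t$.

We claim that $s\in L_t$ implies $L_t=A_t$. Let $k\in A_t$, and take $w$ with $k\in C(w)$ and $w_k=a_k$. By \eqref{eq:legal}, $w_s\le a_s$. If $w_s<a_s$, then $C(w+\one)\ne\emptyset$, and (C7) with $X=[n]$ gives $k\in C(w+\one)$, against the definition of $a_k$. So $w$ and $z^t$ agree at both $k$ and $s$. Let $y$ be their coordinatewise maximum. We apply Lemma \ref{lem:comp} twice with $c=0$. From $k\in C(w)$ we get $k\in C(y)$, and from $s\in C(z^t)$ we get $C(y)\subseteq L_t$. Hence $k\in L_t$, as claimed.

So when $s\in[n]$, every non-empty $A_t$ contains $s$. For any $s$, then, \eqref{eq:legal} shows that $L_t\ne\emptyset$ whenever $A_t\ne\emptyset$. Thus the sets $L_t$ partition $A_0$, and their indices are less than $n$. Define the prior
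\[\kappa_k=\begin{cases}m-a_k+t/n&\text{if } k\in L_t,\\ m+1&\text{if } k\notin A_0.\end{cases}\]
Then $\kappa_k+w_k<m+1$ exactly when $w_k\le a_k$. By \eqref{eq:legal}, $C(w)$ and $C_\kappa(w)$ are empty for the same $w$.

Now let $k\in C_\kappa(w)$. Then $k\in L_t$ for some $t$, $c=a_k-w_k=z^t_k-w_k\ge0$, and $w_s\le a_s=z^t_s$. The minimality of $k$ gives $a_i-w_i\le c$ for $i\in A_t$, and $a_i-w_i\le c-1$ for $i\in A_0\setminus A_t$. For $i\notin A_0$ we have $z^t_i=0$. So $z^t_i-w_i\le c$ for all $i$, and Lemma \ref{lem:comp} yields
\[k\in C(w)\subseteq\{l\in L_t:a_l-w_l=c\}\subseteq C_\kappa(w).\]
Hence $C=C_\kappa$, which proves (1).

For (2), assume also (C2$^+$) and suppose $A_1\ne\emptyset$. Then $z^1=z^0+\one_{L_0}$, and $C(z^1)=L_1$ is non-empty and disjoint from $L_0$. But (C2$^+$) then gives $L_1\subseteq L_0$, which is absurd. So $L_0=A_0$ and $\kappa$ is a position.
\end{proof}

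\Complex*
\begin{proof}
Let $\sigma$ be $\Delta\nm\psi$ and $v=v_\Delta$. By Theorem \ref{thm:strong}, $\sigma$ is not derivable if and only if for some $j\notin\ext\psi$ there is a position $\kappa$ which satisfies $K$ and has $j\in C_\kappa(v)$. We treat each $j$ in turn.

Adding a non-negative constant to all the coordinates of $\kappa$ leaves each $C_\kappa(w)$ unchanged or makes it empty. So if $s\in[n]$ we may require $\kappa_s+v_s=m$. The members $\Gamma\nm\chi$ of $K$ with $(v_\Gamma)_s>v_s$ then hold trivially and are discarded, while $\kappa+v_\Gamma$ is legal for the others. For either kind of $s$, the positions sought are now the integer solutions of
\begin{gather}
\kappa_j\le m-v_j,\qquad \kappa_s\le m-v_s,\label{eq:up}\\
\kappa_s\ge m-v_s,\qquad \kappa_i\ge0,\qquad \kappa_i\ge\kappa_j+v_j-v_i\quad(i\in[n]),\label{eq:low}\\
\kappa_k\ge1-w_k+\min\bigl(m,\ \min_i(\kappa_i+w_i)\bigr).\label{eq:K}
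\end{gather}
Here \eqref{eq:K} expresses $k\notin C_\kappa(w)$. It is imposed with $w=v_\Gamma$ for each remaining $\Gamma\nm\chi$ in $K$ and each $k\notin\ext\chi$.

For the first claim, start from $\kappa=0$. While \eqref{eq:up} holds and some inequality in \eqref{eq:low} or \eqref{eq:K} fails, increase its left-hand variable by one. The right-hand sides are monotone, so the current vector stays below every solution. Hence there is a solution if and only if \eqref{eq:up} holds at the end. While \eqref{eq:up} holds, all the right-hand sides are at most $m+1$, so there are at most $n(m+1)$ steps.

For the reduction to mean-payoff games, substitute $x_i-x_0$ for $\kappa_i$. Each inequality takes the form $x\ge\min(y_1+d_1,\dots,y_l+d_l)$. With auxiliary variables for the terms and the partial minima, this gives a min-atom system of polynomial size.

Conversely, let $E$ be a min-atom system with inequalities $x_a\ge\min(x_b,x_c)+d$, where $|d|\le D$ and $D\ge1$. We may assume $a\notin\{b,c\}$, by passing through a fresh variable $y$ with $x_a\ge\min(y,y)$. Let the variables be $x_1,\dots,x_N$ and put $B=ND$. If $E$ is solvable, it has a solution in $\{0,\dots,B\}$ (cf.\ \cite{BNR}). Indeed, a gap larger than $D$ between consecutive values of a solution can be shrunk to $D$ without violating any inequality, and solutions can be translated.

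Put $m=B+D$. Take hypotheses $H_1,\dots,H_N$ and $H_j$ with $j=N+1$. If a secret is wanted, add $H_s$ with $s=N+2$. Write $\langle i:l,\dots\rangle$ for the multiset of negated hypotheses whose vector has the displayed coordinates, $0$ at $s$, and $m+1$ elsewhere. Let $\sigma$ be $\langle j:m\rangle\nm\neg H_j$, and let $K$ consist of
\begin{align*}
\langle j:B+1,\ i:0\rangle&\nm\neg H_j&&\text{for } 1\le i\le N,\\
\langle a:D+1-d,\ b:D,\ c:D\rangle&\nm\neg H_a&&\text{for each inequality of } E.
\end{align*}
Then \eqref{eq:up} and \eqref{eq:low} say just that $\kappa\ge0$, $\kappa_j=0$ and $\kappa_s=m$. In \eqref{eq:K} the terms for $k$ itself and for the coordinates not displayed can be dropped. So the two kinds of sequent in $K$ say, respectively, that
\[B\ge\min(m,\kappa_i)\qquad\text{and}\qquad \kappa_a\ge\min(B,\kappa_b,\kappa_c)+d .\]
As $m>B$, the first means $\kappa_i\le B$, and the second then becomes the given inequality of $E$. Hence $E$ is solvable if and only if $\sigma$ is not derivable from $K$.
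\end{proof}

\begin{thebibliography}{99}

\bibitem{AGG} M.~Akian, S.~Gaubert and A.~Guterman. Tropical polyhedra are equivalent to mean payoff games. \emph{International Journal of Algebra and Computation}, 22(1), 2012. arXiv:0912.2462.

\bibitem{AGK} X.~Allamigeon, S.~Gaubert and R.~D. Katz. Tropical polar cones, hypergraph transversals, and mean payoff games. \emph{Linear Algebra and its Applications}, 435:1549--1574, 2011.

\bibitem{AF} C.~Al\'os-Ferrer. A simple characterization of approval voting. \emph{Social Choice and Welfare}, 27:621--625, 2006.

\bibitem{AM} A.~Atserias and E.~Maneva. Mean-payoff games and propositional proofs. \emph{Information and Computation}, 209:664--691, 2011.

\bibitem{BCH} P.~Baldi, E.~A. Corsi and H.~Hosni. A logical framework for data-driven reasoning. \emph{Logic Journal of the IGPL}, 33(3):jzae113, 2025. arXiv:2408.12346.

\bibitem{BNR} M.~Bezem, R.~Nieuwenhuis and E.~Rodr\'{\i}guez-Carbonell. The max-atom problem and its relevance. In \emph{Proceedings of LPAR}, 2008.

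\bibitem{Brim} L.~Brim, J.~Chaloupka, L.~Doyen, R.~Gentilini and J.-F. Raskin. Faster algorithms for mean-payoff games. \emph{Formal Methods in System Design}, 38:97--118, 2011.

\bibitem{Fishburn} P.~C. Fishburn. Axioms for approval voting: direct proof. \emph{Journal of Economic Theory}, 19:180--185, 1978.

\bibitem{GS} I.~Gilboa and D.~Schmeidler. Inductive inference: an axiomatic approach. \emph{Econometrica}, 71:1--26, 2003.

\bibitem{HS} M.~Hild and W.~Spohn. The measurement of ranks and the laws of iterated contraction. \emph{Artificial Intelligence}, 172:1195--1218, 2008.

\bibitem{KP} S.~Konieczny and R.~Pino P\'erez. Improvement operators. In \emph{Proceedings of KR}, 2008.

\bibitem{KLM} S.~Kraus, D.~Lehmann and M.~Magidor. Nonmonotonic reasoning, preferential models and cumulative logics. \emph{Artificial Intelligence}, 44:167--207, 1990.

\bibitem{LM} D.~Lehmann and M.~Magidor. What does a conditional knowledge base entail? \emph{Artificial Intelligence}, 55:1--60, 1992.

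\bibitem{MSS} R.~H. M\"ohring, M.~Skutella and F.~Stork. Scheduling with AND/OR precedence constraints. \emph{SIAM Journal on Computing}, 33:393--415, 2004.

\bibitem{Mundici} D.~Mundici. The logic of Ulam's game with lies. In \emph{Knowledge, Belief, and Strategic Interaction}, pages 275--284. Cambridge University Press, 1992.

\bibitem{OAI} OpenAI. Deterministic quasipolynomial-time mean-payoff games. Preprint, \texttt{github.com/openai/math}, September 2026.

\bibitem{SEK} N.~Schwind, P.~Everaere and S.~Konieczny. Truth-tracking by iterated belief change. In \emph{Proceedings of KR}, 2026.

\bibitem{SK} N.~Schwind and S.~Konieczny. Non-prioritized iterated revision: improvement via incremental belief merging. In \emph{Proceedings of KR}, 2020.

\bibitem{Spohn} W.~Spohn. Ordinal conditional functions: a dynamic theory of epistemic states. In \emph{Causation in Decision, Belief Change, and Statistics II}, pages 105--134. Kluwer, 1988.

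\end{thebibliography}

\end{document}
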